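# Exact Growth Rate of the Optimal Ultra-Local Fault Reconstruction Gain for a Class of Non-Minimum-Phase Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the guarantees of ultra-local fault observers can be improved at high model order. These observers bound the estimation error by a gain times the size of the $r$-th derivative of the fault. We study the smallest $\mathcal L_2$ or $\mathcal L_\infty$ gain $\lambda_r$ that any causal estimator can guarantee for all inputs. We consider noise-free Lipschitz systems that have well-defined zero dynamics and a feasible observer LMI at some order. For a smooth scalar nonlinearity that the input can excite, and under a frequency-domain condition which makes the slowest unstable zero $\sigma^\star$ real, we prove that $\lambda_r^{1/r}\to 2e^{\gamma}/\sigma^\star$, where $\gamma$ is Euler's constant. For the corresponding linear systems, the limit is $1/\sigma^\star$. Hence, an arbitrarily weak and perfectly known nonlinearity can cost a factor $2e^\gamma\approx3.56$ per order. Finally, an example locates the order at which this loss appears.

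## I. INTRODUCTION

Reconstructing a fault from input-output data usually relies on a model of how the fault evolves. In [1], Ghanipoor, Murguia, Mohajerin Esfahani, and van de Wouw use an ultra-local model, namely a chain of $r$ integrators. They build a Nonlinear Unknown Input Observer (NUIO) for the augmented system and minimize a bound on the $\mathcal L_2$-gain from $f^{(r)}$ to the fault estimation error. The approach is extended to non-Lipschitz nonlinearities in [2], and to noise and uncertainty in [3]. Related $\mathcal L_2$ observers are designed in [4]. These works bound the gain of particular estimators from above. They leave open what gain is possible, and how it depends on $r$.

For linear systems, unstable zeros impose interpolation constraints on every filter [5]. In the present setting, a real zero $z>0$ forces a gain of at least $z^{-r}$. In [6], the waterbed effect is extended to nonlinear plants, and in [7] the limits of cheap control are expressed through the unstable zero dynamics. The authors of [8] characterize optimal causal differentiators of any order, where the obstacle is measurement noise. To our knowledge, the optimal growth rate in $r$ has not been found for nonlinear plants whose unstable zeros vary with the operating point.

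One might expect this rate to be that of the worst linearization. We show that it is larger by the factor $2e^\gamma$ for a broad class of such plants. All our results assume noise-free data, well-defined zero dynamics, and feasibility of the Linear Matrix Inequality (LMI) of [1] at one order.

1. Suppose that a real zero $z>0$ moves with the operating point of a smooth scalar nonlinearity that the input can excite. Then every causal estimator has gain at least $(2e^\gamma/z-o(1))^r$.
2. For any Lipschitz nonlinearity, the gain $(2e^\gamma/\sigma^\star+o(1))^r$ is achievable, provided that a computable margin $\sigma^\star$ is positive.
3. The two bounds meet under a checkable frequency-domain condition. For weak nonlinearities, it holds if the slowest unstable zero is real, simple, and moved by the nonlinearity. The optimal rate is then discontinuous at the linear plant.

Several of our tools are standard: indistinguishable trajectories (see, e.g., [8]), the shifted circle criterion [9], discounted full-information estimation [10], McShane's extension formula [11], and Hörmander's $\bar\partial$ estimate [12]. The new ingredients are Lemmas 3 and 6, which produce the constant $2e^\gamma$ from opposite sides.

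**Notation:** Euler's constant is $\gamma=0.5772\ldots$, and $\|\cdot\|$ is the Euclidean or induced norm. We write $\partial=d/dt$, and $\operatorname{spec}$ for the spectrum. For a signal on $[0,T]$ and $a\in\mathbb R$,
$$\|\phi\|_{[a]}^2:=\int_0^Te^{2a(T-t)}\|\phi(t)\|^2dt .$$
The letter $c$ denotes positive constants that do not depend on $r$, $T$, or the signals. Constants $c_r$ may also depend on $r$.

## II. Problem Formulation

We study the system of [1],
$$\dot x=Ax+Bu+Sg(Vx,u)+F_xf,\qquad y=Cx+F_yf, \tag{1}$$
with state $x\in\mathbb R^n$, known continuous input $u$, measured output $y$, and unknown fault $f\in\mathbb R^{n_f}$.

**Assumption 1 (Lipschitz Nonlinearity).** The known function $g$ is continuous, and $\|g(v,u)-g(v',u)\|\le\alpha\|v-v'\|$ for all $v,v',u$.

**Assumption 2 (Admissible Faults).** At order $r$, the admissible faults are the $\mathcal C^r$ functions with bounded $f^{(r)}$.

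### A. Augmented Dynamics

The state $x_a:=\operatorname{col}[x,f,\ldots,f^{(r-1)}]$ satisfies
$$\dot x_a=A_ax_a+B_au+S_ag(V_ax_a,u)+D_af^{(r)},\qquad y=C_ax_a. \tag{2}$$
Here $A_ax_a=\operatorname{col}[Ax+F_xf,\dot f,\ldots,f^{(r-1)},0]$, $V_ax_a=Vx$, $C_ax_a=Cx+F_yf$, $B_a=\operatorname{col}[B,0]$, $S_a=\operatorname{col}[S,0]$, and $D_a=\operatorname{col}[0,I]$. We assume that the design of [1, Prop. 1] succeeds at least once.

**Assumption 3 (One Feasible NUIO).** For the matrices of (2) at some order $j\ge1$, there exist $P\succ0$ and $E,K,J$ such that
$$\Delta:=N^TP+PN+\alpha PMS_aS_a^TM^TP+\alpha(V_a-JC_a)^T(V_a-JC_a)\prec0, \tag{3}$$
where $M:=I+EC_a$ and $N:=MA_a-KC_a$.

### B. Zero Dynamics

**Assumption 4 (Well-Defined Zero Dynamics).** There are matrices $A_0,B_0,C_0,D_0$ and a full column rank matrix $U$ with the following property. On any interval of positive length, and for continuous $\delta$ and $\phi$, the equations $\dot\xi=A\xi+S\delta+F_x\phi$, $C\xi+F_y\phi=0$ hold if and only if $\xi=U\eta$ and
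$$\dot\eta=A_0\eta+B_0\delta,\qquad \phi=C_0\eta+D_0\delta. \tag{4}$$

This holds if $F_y$ is invertible. It also holds under the usual relative degree condition: $F_y=0$, $CA^k[F_x\ S]=0$ for $k<d-1$, and $CA^{d-1}F_x$ invertible. In that case, $U$ spans $\bigcap_{k<d}\ker CA^k$, and $\phi$ is obtained by setting the $d$-th output derivative to zero.

Let $V_0:=VU$. A *hidden motion* is a solution of (4) with $\|\delta\|\le\alpha\|V_0\eta\|$ at all times. The difference of two trajectories of (1) with the same $u$ and $y$ is a hidden motion. We write $\xi_r:=\operatorname{col}[U\eta,\phi,\ldots,\phi^{(r-1)}]$.

With $G(s):=V_0(sI-A_0)^{-1}B_0$, define
$$\Sigma:=\operatorname{spec}A_0\cup\{s:\alpha\|G(s)\|\ge1\},\qquad \sigma^\star:=\inf\{\operatorname{Re}s: s\in\Sigma,\ \operatorname{Re}s\ge0\}, \tag{5}$$
where $\inf\emptyset=\infty$. The set $\Sigma$ is compact. It contains the zeros, from $f$ to $y$, of every linearization of (1).

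### C. Causal Estimators

An *estimator* maps an initial guess $\hat x_{a0}$ and the data $(u,y)$ to a measurable signal $\hat f$, where $\hat f(t)$ uses the data on $[0,t]$ only. No further structure is imposed.

**Definition 1 (Optimal Gain).** Let $p\in\{2,\infty\}$. An estimator has $\mathcal L_p$-gain at most $\lambda$ at order $r$ if, for some class $\mathcal K$ function $\beta$,
$$\|\hat f-f\|_{\mathcal L_p(0,T)}\le\lambda\|f^{(r)}\|_{\mathcal L_p(0,T)}+\beta(\|\hat x_{a0}-x_a(0)\|) \tag{6}$$
for all $T$, $u$, $x(0)$, $\hat x_{a0}$, and admissible $f$. The infimum of such $\lambda$ over all estimators is denoted by $\lambda_{r,p}$.

The dissipation inequality in [1] gives (6) with $p=2$, so the bound in [1, Thm. 1] is at least $\lambda_{r,2}$. Likewise, any linear input-to-state stability gain of the NUIO is at least $\lambda_{r,\infty}$.

**Problem 1 (Optimal Growth Rate).** Under Assumptions 1–4, determine $\lim_{r\to\infty}\lambda_{r,p}^{1/r}$.

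## III. Solution to Problem 1

Assumptions 1–4 are in force throughout this section. We first record what Assumption 3 says about hidden motions.

**Lemma 1 (Hidden Motion Estimate).** For all small $\mu>0$, every hidden motion on $[0,T]$ with $\phi\in\mathcal C^j$ satisfies
$$\|\eta(T)\|+\|\phi(T)\|\le ce^{-\mu T}\|\xi_j(0)\|+c\|\phi^{(j)}\|_{[-\mu]}. \tag{7}$$
In particular, $\phi\not\equiv0$ along any hidden motion on which $\eta$ grows exponentially.

***Proof:*** We have $\dot\xi_j=A_a\xi_j+S_a\delta+D_a\phi^{(j)}$ and $C_a\xi_j\equiv0$. Therefore
$$\dot\xi_j=M\dot\xi_j=N\xi_j+MS_a\delta+MD_a\phi^{(j)},\qquad\|\delta\|\le\alpha\|(V_a-JC_a)\xi_j\|.$$
For $W=\xi_j^TP\xi_j$, Young's inequality and (3) give
$$\dot W\le\xi_j^T\Delta\xi_j+2\xi_j^TPMD_a\phi^{(j)}\le-2\mu W+c\|\phi^{(j)}\|^2.$$
Integration yields (7). ∎

### A. Lower Bound for All Causal Estimators

**Assumption 5 (Excitable Scalar Nonlinearity).** The function $g:\mathbb R\to\mathbb R$ is $\mathcal C^\infty$ and independent of $u$, and $V(sI-A)^{-1}B\not\equiv0$.

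**Definition 2 (Moving Zero).** A real number $z>0$ outside $\operatorname{spec}A_0$ is a *moving zero* if $g'(v_0)G(z)=1$ for some $v_0$ with $g''(v_0)\neq0$.

Such a $z$ is a zero of the linearization at $Vx=v_0$, and it changes with $v_0$.

**Lemma 2 (Indistinguishable Trajectories).** Let Assumption 5 hold. Let $(\eta,\delta,\phi)$ be a smooth solution of (4) on $(-\infty,0]$ with $\xi_r(t)\to0$ as $t\to-\infty$. Suppose that some smooth $v(t)$ satisfies
$$g(v+V_0\eta)-g(v)=\delta. \tag{8}$$
Then every $\lambda$ in (6) satisfies $\|\phi\|_{\mathcal L_p(-\infty,0)}\le\lambda\|\phi^{(r)}\|_{\mathcal L_p(-\infty,0)}$.

***Proof:*** By time invariance, we may run the plant on $[-T,0]$. We first construct a fault-free trajectory with $Vx=v$.

Take any solution of $\dot x'=Ax'+Sg(v)$ and put $\bar v:=v-Vx'$. Let $d$ be the least integer with $VA^{d-1}B\ne0$. The rows $V,\ldots,VA^{d-1}$ are independent, so we can choose $x''(-T)$ with $VA^kx''(-T)=\bar v^{(k)}(-T)$ for $k<d$. Let $\dot x''=Ax''+Bu$, with an affine feedback solving $VA^{d-1}Bu=\bar v^{(d)}-VA^dx''$. Then $Vx''=\bar v$, and $x^0:=x'+x''$ is the required trajectory.

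By (8) and Assumption 4, $x^0+U\eta$ is a trajectory with fault $\phi$ and the same $u$ and $y$. In both cases, give the estimator the guess $\operatorname{col}[x^0(-T),0]$. For the first trajectory, (6) forces $\hat f=0$ almost everywhere. For the second, it then gives
$$\|\phi\|_{\mathcal L_p(-T,0)}\le\lambda\|\phi^{(r)}\|_{\mathcal L_p(-T,0)}+\beta(\|\xi_r(-T)\|).$$
Let $T\to\infty$. ∎

A fixed zero $z$ hides the fault $e^{zt}$, whose $r$-th derivative has size $z^r$. A moving zero also hides small relative perturbations of $e^{zt}$, and these can have much smaller high derivatives.

**Lemma 3 (Almost Exponential Signals).** Let $z>0$ and $0<\rho<2e^\gamma/z$. There exist $\theta\in(0,1)$, constants $c(k)$, and smooth real functions $w_r$ such that, for all $r\geq1$, $k\ge0$, and $p\in\{2,\infty\}$,
$$|\partial^k(w_r-e^{zt})|\le c(k)\theta^re^{zt}\quad(t\le0),\qquad \|w_r^{(r+k)}\|_{\mathcal L_p(\mathbb R)}\le c(k)\rho^{-r}. \tag{9}$$

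***Proof:*** See Appendix A. ∎

**Proposition 1 (Lower Bound).** Under Assumption 5, every moving zero $z$ satisfies
$$\liminf_{r\to\infty}\lambda_{r,p}^{1/r}\ge2e^\gamma/z.$$

***Proof:*** Define the polynomials
$$q_\eta:=\operatorname{adj}(sI-A_0)B_0,\quad q_\delta:=\det(sI-A_0),\quad q_v:=V_0q_\eta,\quad q_\phi:=C_0q_\eta+D_0q_\delta.$$
For any smooth scalar $w$, the signals $\eta=q_\eta(\partial)w$, $\delta=q_\delta(\partial)w$, and $\phi=q_\phi(\partial)w$ solve (4).

Put $m_0:=g'(v_0)$. By Definition 2, $q_v(z)\ne0$ and $q_\delta(z)=m_0q_v(z)$. Thus $w=e^{zt}$ gives a growing hidden motion, and Lemma 1 shows that $q_\phi(z)\neq0$.

Now fix $0<\rho<2e^\gamma/z$ and take $w=\varepsilon w_r$ with $\varepsilon>0$. By (9), for large $r$ and uniformly in $t\le0$,
$$V_0\eta=\varepsilon e^{zt}\big(q_v(z)+O(\theta^r)\big),\qquad m(t):=\frac{\delta}{V_0\eta}=m_0+O(\theta^r).$$
Equation (8) reads
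$$\int_0^1g'(v+\tau V_0\eta)\,d\tau=m.$$
Since $g''(v_0)\ne0$, the implicit function theorem gives $v$ as a smooth function of $(V_0\eta,m)$ near $(0,m_0)$. Hence (8) has a smooth solution for small $\varepsilon$ and large $r$.

Moreover, (9) gives $\xi_r(t)\to0$ as $t\to-\infty$, together with
$$\|\phi\|_{\mathcal L_p(-\infty,0)}\ge\varepsilon/c,\qquad\|\phi^{(r)}\|_{\mathcal L_p(-\infty,0)}\le c\varepsilon\rho^{-r}.$$
Lemma 2 yields $\lambda_{r,p}\ge\rho^r/c$ for large $r$. ∎

**Remark 1 (Known Inputs).** Both trajectories in Lemma 2 use the same open-loop input. The bound therefore holds even if the estimator knows all future values of $u$.

### B. An Estimator with the Matching Rate

Assumption 5 is not needed in this subsection.

**Lemma 4 (Estimator Construction).** Let $L,L_0,\mu>0$. Suppose that, for every $T>0$, all hidden motions on $[0,T]$ with $\phi\in\mathcal C^r$ satisfy
$$\|\phi(T)\|\le L\|\phi^{(r)}\|_{[-\mu]}+L_0e^{-\mu T}\|\xi_r(0)\|. \tag{10}$$
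Then one estimator has gain at most $L\sqrt{n_f/(2\mu)}$ for both values of $p$. Its error decays exponentially when $f^{(r)}=0$.

***Proof:*** For a trajectory $(\tilde x,\tilde f)$ of (1) with input $u$ and admissible fault, let
$$\mathcal E_t(\tilde x,\tilde f):=L\Big(\int_0^te^{-2\mu(t-\tau)}\|\tilde f^{(r)}\|^2d\tau\Big)^{1/2}+L_0e^{-\mu t}\|\tilde x_a(0)-\hat x_{a0}\|.$$
For $t>0$, define each entry of the estimate by
$$\hat f_k(t):=\inf\big\{\tilde f_k(t)+\mathcal E_t(\tilde x,\tilde f)\big\},$$
where the infimum is over the trajectories that reproduce $y$ on $[0,t]$.

The true trajectory is a candidate. By (10), every candidate satisfies $|\tilde f_k(t)-f_k(t)|\le\mathcal E_t(\tilde x,\tilde f)+\mathcal E_t(x,f)$. Hence
$$|\hat f_k(t)-f_k(t)|\le\mathcal E_t(x,f).$$
Taking norms, with Fubini's theorem for $p=2$, gives the stated bounds.

It remains to check measurability. A candidate at time $t$ is also a candidate at earlier times, and its objective is continuous in time. So each strict sublevel set of $\hat f_k$ is a union of nondegenerate intervals, and is therefore Borel. ∎

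To prove (10), we split a hidden fault into a part that decays backward in time and a transient. We then use filters that almost remove the first part.

**Lemma 5 (Splitting).** Let $0<\sigma<\sigma^\star$. For all small $\mu>0$, every hidden motion on $[0,T]$ admits a decomposition $\phi=\phi_++\phi_-$ with
$$\|\phi_+\|_{[\sigma]}\le c\|\eta(T)\|,\qquad\|\phi_-\|_{[-\mu]}\le ce^{-\mu T}\|\eta(0)\|. \tag{11}$$

***Proof:*** See Appendix B. ∎

**Lemma 6 (Causal Filter Pair).** Let $\sigma>0$ and $\rho>2e^\gamma/\sigma$. There exist $\mu_0>0$ and $\theta\in(0,1)$ with the following property. For each $r>j$, there are bounded holomorphic functions $\Phi_r,\Psi_r$ on $\operatorname{Re}s>-\mu_0$ such that
$$s^j=s^r\Phi_r(s)+\Psi_r(s),\qquad\sup_{\operatorname{Re}s>-\mu_0}|\Phi_r|\le c\rho^r,\qquad\sup_{\operatorname{Re}s\ge\sigma}|\Psi_r|\le c\theta^r. \tag{12}$$

***Proof:*** See Appendix C. ∎

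**Proposition 2 (Upper Bound).** If $\sigma^\star>0$, then
$$\limsup_{r\to\infty}\lambda_{r,p}^{1/r}\le2e^\gamma/\sigma^\star.$$

***Proof:*** Fix $0<\sigma<\sigma^\star$, $\rho>2e^\gamma/\sigma$, and a small $\mu<\mu_0$. A bounded holomorphic function $F$ on $\operatorname{Re}s>-\mu$ defines a causal filter $F(\partial)$. By the Paley–Wiener and Plancherel theorems, its gain in $\|\cdot\|_{[a]}$, for $a\ge-\mu$, is at most $\sup_{\operatorname{Re}s>a}|F|$.

Take a hidden motion with $\phi\in\mathcal C^r$. Extend $\phi$ to $t<0$ by its Taylor polynomial of degree $r-1$ at $0$, multiplied by a fixed smooth cutoff that equals one near $0$ and vanishes for $t\le-1$. Then (12) gives
$$\phi^{(j)}=\Phi_r(\partial)\phi^{(r)}+\Psi_r(\partial)\phi\quad\text{on }[0,T].$$

The extension and $\phi_-$ together contribute at most $c_re^{-\mu T}\|\xi_r(0)\|$ to the $[-\mu]$-norm of the right side. By (11) and (12),
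$$\|\Psi_r(\partial)\phi_+\|_{[-\mu]}\le\|\Psi_r(\partial)\phi_+\|_{[\sigma]}\le c\theta^r\|\eta(T)\|.$$
Inserting these bounds into (7), we obtain
$$\|\eta(T)\|+\|\phi(T)\|\le c\rho^r\|\phi^{(r)}\|_{[-\mu]}+c\theta^r\|\eta(T)\|+c_re^{-\mu T}\|\xi_r(0)\|.$$
For large $r$ we have $c\theta^r\le1$, so (10) holds with $L=c\rho^r$. Apply Lemma 4 and let $\rho\downarrow2e^\gamma/\sigma^\star$. ∎

### C. Exact Rate

We normalize $g$ so that its slopes are centered at zero. This can be arranged by moving a linear term into $A$ before checking the assumptions.

**Theorem 1 (Optimal Growth Rate).** Let Assumptions 1–5 hold with $\sup g'=-\inf g'=\alpha>0$. Suppose that $0<\sigma^\star<\infty$ and that the real point $\sigma^\star$ belongs to $\Sigma\setminus\operatorname{spec}A_0$. Then $\sigma^\star$ is the infimum of the moving zeros, and
$$\lim_{r\to\infty}\lambda_{r,p}^{1/r}=\frac{2e^\gamma}{\sigma^\star},\qquad p\in\{2,\infty\}. \tag{13}$$

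***Proof:*** Moving zeros lie in $\Sigma$. By Propositions 1 and 2, it suffices to find moving zeros arbitrarily close to $\sigma^\star$.

We have $\alpha|G|<1$ on $0\le\operatorname{Re}s<\sigma^\star$, so $\alpha|G(\sigma^\star)|=1$. As $G$ is not constant,
$$\log(\alpha|G(s)|)=b\operatorname{Re}(s-\sigma^\star)^k+O(|s-\sigma^\star|^{k+1})$$
for some real $b\ne0$ and $k\ge1$. If $k\ge2$, or if $k=1$ and $b<0$, this expression is positive at some points just to the left of $\operatorname{Re}s=\sigma^\star$. That is impossible, so $k=1$ and $b>0$.

Hence $1/G$ maps every short interval $(\sigma^\star,\sigma^\star+\varepsilon)$ onto an open subinterval of $(-\alpha,\alpha)$. The function $g'$ takes every value in this subinterval. By Sard's theorem, one of these values is $g'(v_0)$ with $g''(v_0)\ne0$. ∎

**Theorem 2 (Discontinuity at the Linear Plant).** Let $g=\alpha g_0$ with $\sup g_0'=-\inf g_0'=1$. Let Assumptions 2 and 4 hold, let Assumption 3 hold for $\alpha=0$, and let $g_0$ satisfy Assumption 5. Suppose that $z_0>0$ is a simple eigenvalue of $A_0$ and a pole of $G$ with residue $b$, and that $A_0$ has no other eigenvalue with real part in $[0,z_0]$. Then
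$$\lim_{r\to\infty}\lambda_{r,p}^{1/r}=\begin{cases}1/z_0,&\alpha=0,\\[1mm] 2e^\gamma/\big(z_0-|b|\alpha+O(\alpha^2)\big),&\alpha>0\text{ sufficiently small}.\end{cases}$$

***Proof:*** Let $\alpha>0$ be small. The strict inequality (3) persists, and $\Sigma$ lies in small discs around the eigenvalues of $A_0$. Let $\zeta(w)=z_0+bw+O(w^2)$ be the local inverse of $1/G$ at $z_0$. The part of $\Sigma$ near $z_0$ is $\zeta(\{|w|\le\alpha\})$. This set is symmetric about the real axis, and it is convex because $\operatorname{Re}(1+w\zeta''/\zeta')>0$. Its smallest real part is thus attained at a real point. So $\sigma^\star=\min\{\zeta(\alpha),\zeta(-\alpha)\}$, and Theorem 1 applies.

Now let $\alpha=0$. This case is classical in substance [5], and we include a proof for completeness. Take $\eta=e^{z_0t}\eta_0$, where $\eta_0$ is an eigenvector for $z_0$. Lemmas 1 and 2 give $\lambda_{r,p}\ge z_0^{-r}$.

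Conversely, hidden motions now have $\delta=0$, so their derivatives are also hidden motions. Applying (7) to the $(r-j)$-th derivative gives
$$\|A_0^{r-j}\eta(T)\|\le c_re^{-\mu T}\|\eta(0)\|+c\|\phi^{(r)}\|_{[-\mu]}.$$
For $\rho>1/z_0$, the unstable component of $\eta(T)$ has norm at most $c\rho^r\|A_0^{r-j}\eta(T)\|$. The stable component has norm at most $ce^{-\mu T}\|\eta(0)\|$. Thus (10) holds with $L=c\rho^r$, and Lemma 4 completes the proof. ∎

**Remark 2 (Choice of the Order).** A unit sinusoidal fault of frequency $\omega$ has $\|f^{(r)}\|_{\mathcal L_\infty}=\omega^r$. Under Theorem 1, the best gain-based bound $\lambda_{r,\infty}\omega^r$ tends to zero if
$$\omega<\tfrac12e^{-\gamma}\sigma^\star\approx0.2807\,\sigma^\star,$$
and diverges if $\omega$ exceeds this value. An analysis of the linearizations would put the threshold at $\sigma^\star$.

**Remark 3 (Scope).** The estimator of Lemma 4 solves an infinite-dimensional optimization problem. It shows that the lower bound is sharp, but we do not claim that a NUIO attains (13). If the leftmost unstable points of $\Sigma$ are not real, Propositions 1 and 2 still hold but need not match.

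## IV. Illustrative Example

Consider the following plant with an actuator fault and $0\le\alpha<1$:
$$\dot x_1=-3x_1-2x_2+u+f,\qquad\dot x_2=2x_1+x_2+\alpha\sin x_2,\qquad y=x_1. \tag{14}$$
Its zero dynamics are $\dot\eta=\eta+\delta$, $\phi=2\eta$. Hence $G(s)=1/(s-1)$ and $\Sigma=\{|s-1|\le\alpha\}$. Also, $V(sI-A)^{-1}B=2/(s+1)^2$.

To verify Assumption 3, take $j=1$, $E=\operatorname{col}[-1,2,1]$, $K=\operatorname{col}[1,-4,-3]$, and $J=0$. Then
$$N=\begin{bmatrix}-1&0&0\\0&-3&2\\0&-2&1\end{bmatrix},\qquad V_a(sI-N)^{-1}MS_a=\frac{s-1}{(s+1)^2}.$$
The matrix $N$ is Hurwitz and the transfer function has $H_\infty$ norm one. The bounded real lemma therefore gives (3) for every $\alpha<1$. By Theorems 1 and 2,
$$\lim_{r\to\infty}\lambda_{r,p}^{1/r}=1\quad(\alpha=0),\qquad\lim_{r\to\infty}\lambda_{r,p}^{1/r}=\frac{2e^\gamma}{1-\alpha}\quad(0<\alpha<1).$$

The change between these two rates takes place at orders that are only logarithmic in $1/\alpha$.

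**Proposition 3 (Transition Order).** In (14), let $\alpha=\alpha_r>0$ tend to zero as $r\to\infty$.

1. If $r/\log(1/\alpha_r)\to\infty$, then $\lambda_{r,p}^{1/r}\to2e^\gamma$.
2. If $r/\log(1/\alpha_r)\to0$, then $\lambda_{r,p}^{1/r}\to1$.

***Proof:*** Suppose that $0<\eta\le2$ and $|\delta|\le\alpha\eta/2$. Then (8) has the smooth solution
$$v=-\frac\eta2+\arccos\frac{\delta}{2\alpha\sin(\eta/2)},$$
because the argument of $\arccos$ has modulus below $0.6$.

1) Take $\eta=w_r$ from Lemma 3 with $z=1$ and any $\rho<2e^\gamma$. For large $r$ we have $|\delta|/\eta\le c\theta^r\le\alpha_r/2$, so Lemma 2 gives $\lambda_{r,p}\ge\rho^r/c$. For the upper bound, the constants in Proposition 2 depend on $g$ only through its Lipschitz bound. We apply it with a fixed, arbitrarily small bound.

2) The choice $\eta=e^t$ gives $\lambda_{r,p}\ge1$. For the upper bound, fix $\rho>1$, $\mu=1/2$, and $R\ge1$ with $(R+1)/(R-\mu)\le\rho$. Put
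$$\Phi(s):=\Big(\frac{R+1}{s+R}\Big)^r,\qquad\Psi(s):=\frac{1-s^r\Phi(s)}{s-1}.$$
On $\operatorname{Re}s\ge-\mu$, we have $|\Phi|\le\rho^r$ and $|s^r\Phi|\le(R+1)^r$. By the maximum principle on $|s-1|\le1$, also $|\Psi|\le2(R+1)^r$.

With the extension used in Proposition 2, $\phi=\Phi(\partial)\phi^{(r)}+\Psi(\partial)(\dot\phi-\phi)$. Hidden motions satisfy $|\dot\phi-\phi|\le\alpha_r|\phi|$, and $2(R+1)^r\alpha_r\le1/2$ for large $r$. Hence
$$\|\phi\|_{[-\mu]}\le2\rho^r\|\phi^{(r)}\|_{[-\mu]}+c_re^{-\mu T}\|\xi_r(0)\|.$$
Since $|\dot\phi|\le2|\phi|$, we also have $\phi(T)^2\le e^{-T}\phi(0)^2+5\|\phi\|_{[-\mu]}^2$. Thus (10) holds with $L=c\rho^r$, and Lemma 4 applies. ∎

## V. Conclusion

We have found the exact exponential growth rate of the best ultra-local fault reconstruction gain for the systems of Theorem 1. The rate $2e^\gamma/\sigma^\star$ limits every causal improvement of the observer in [1], and a full-information estimator attains it. It exceeds the rate suggested by the linearizations by the factor $2e^\gamma$, however weak the nonlinearity is. The exact rate for complex dominant zeros and for vector nonlinearities remains open, as does an efficient realization of the estimator.

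## Appendix

### A. Proof of Lemma 3

Choose $\kappa$ with $2\rho z<e^\kappa<4e^\gamma$, and let
$$H(s):=e^{\kappa(s-1)}\frac{\Gamma(s/2)}{\Gamma(1-s/2)},\qquad\text{so that}\qquad sH(s)=2e^{\kappa(s-1)}\frac{\Gamma(1+s/2)}{\Gamma(1-s/2)}.$$
The function $sH(s)$ is holomorphic on $\operatorname{Re}s>-2$. By Stirling's formula, it grows at most polynomially in the strip $0\le\operatorname{Re}s\le1$. Since $\Gamma(\bar s)=\overline{\Gamma(s)}$,
$$|H(s)|=1\quad(\operatorname{Re}s=1),\qquad|sH(s)|=2e^{-\kappa}\quad(\operatorname{Re}s=0). \tag{15}$$
Moreover, $H(1)=1$ and
$$H'(1)=\kappa+\frac{\Gamma'(1/2)}{\Gamma(1/2)}=\kappa-\gamma-\log4<0.$$
We can therefore choose $a>z$ so close to $z$ that $H(z/a)>1$ and $2\rho a\le e^\kappa$. Put $\theta:=1/H(z/a)$ and
$$w_r(t):=e^{zt}-\frac{\theta^r}{2\pi i}\int_{\operatorname{Re}s=a}H(s/a)^r\,\frac{e^{(s-z)^2}}{s-z}\,e^{st}\,ds.$$
This function is real by conjugate symmetry, and the Gaussian factor permits differentiation under the integral. On the contour, $|H(s/a)|=1$ and $|e^{st}|\le e^{zt}$ for $t\le0$. This proves the first bound in (9).

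Now differentiate $r+k$ times and move the contour to the imaginary axis. The only pole crossed is $s=z$, and its residue cancels $z^{r+k}e^{zt}$. Thus
$$w_r^{(r+k)}(t)=-\frac{\theta^r}{2\pi i}\int_{\operatorname{Re}s=0}\big(sH(s/a)\big)^r\,\frac{s^ke^{(s-z)^2}}{s-z}\,e^{st}\,ds.$$
On this line, (15) gives $|sH(s/a)|=2ae^{-\kappa}\le1/\rho$. The second bound in (9) follows directly for $p=\infty$, and by Plancherel's theorem for $p=2$. ∎

### B. Proof of Lemma 5

For small $\mu$, the strip $-\mu\le\operatorname{Re}s\le\sigma$ misses $\Sigma$. Since $G$ vanishes at infinity, $\sup\alpha\|G\|<1$ on this strip.

Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $A_0$ for the eigenvalues to the right and left of the strip. Variation of constants gives
$$\eta=a_++a_-+\mathcal GB_0\delta,\qquad a_+(t):=e^{A_0(t-T)}\Pi_+\eta(T),\qquad a_-(t):=e^{A_0t}\Pi_-\eta(0).$$
Here $\mathcal G$ is convolution on $[0,T]$ with the kernel equal to $e^{A_0t}\Pi_-$ for $t>0$ and to $-e^{A_0t}\Pi_+$ for $t<0$. The two-sided Laplace transform of this kernel is $(sI-A_0)^{-1}$ in the strip. The signals $a_\pm$ obey the bounds stated for $\phi_\pm$ in (11).

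Write $\delta=\Theta(t)V_0\eta$, with $\Theta:=\delta(V_0\eta)^T/\|V_0\eta\|^2$ where $V_0\eta\neq0$, and $\Theta:=0$ elsewhere. Then $\|\Theta\|\le\alpha$. By Plancherel's theorem, $\mathcal G$ is bounded and $\Theta V_0\mathcal GB_0$ is a strict contraction in both $\|\cdot\|_{[\sigma]}$ and $\|\cdot\|_{[-\mu]}$, uniformly in $T$. Hence $\delta=\delta_++\delta_-$, where
$$\delta_\pm:=(I-\Theta V_0\mathcal GB_0)^{-1}\Theta V_0a_\pm.$$
The signals $\phi_\pm:=C_0(a_\pm+\mathcal GB_0\delta_\pm)+D_0\delta_\pm$ sum to $\phi$ and satisfy (11). ∎

### C. Proof of Lemma 6

We use the one-variable case of [12, Thm. 4.4.2]. Let $\Omega\subset\mathbb C$ be open, let $\varphi$ be subharmonic on $\Omega$, and let $\int_\Omega|q|^2e^{-\varphi}<\infty$. Then $\bar\partial\psi=q$ has a solution with
$$\int_\Omega|\psi|^2e^{-\varphi}(1+|s|^2)^{-2}\le\int_\Omega|q|^2e^{-\varphi}. \tag{16}$$
Here $\bar\partial=\partial/\partial\bar s$, and the integrals are with respect to area.

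By rescaling $s$, we may assume that $\sigma>1$ and $\rho>2e^\gamma$.

*Step 1: a subharmonic weight.* As $n_0\to\infty$,
$$\kappa_0:=\sum_{k=1}^{n_0}\frac2{2k-1}=\log(4n_0)+\gamma+o(1).$$
We can thus fix $n_0$ and $\kappa>\kappa_0$ with $e^\kappa/(2n_0)<\rho$. Define
$$h(s):=e^{\kappa(1-s)}\prod_{k=1}^{n_0}\frac{s+2k-2}{2k-s},\qquad\ell(s):=\begin{cases}\log|h(s)|,&\operatorname{Re}s\le1,\\0,&\operatorname{Re}s\ge1.\end{cases}$$

On $\operatorname{Re}s=1$, we have $|h|=1$. On $\operatorname{Re}s=0$, the moduli telescope to give $|h(s)/s|=e^\kappa/|2n_0-s|<\rho$. Also, $h(s)/s$ is holomorphic for $\operatorname{Re}s<2$ and vanishes at infinity in vertical strips. By the maximum principle and continuity, there is $\mu_0\in(0,1/4)$ such that
$$e^{\ell(s)}\le\rho|s|\quad\text{on }\Omega:=\{\operatorname{Re}s>-2\mu_0\}. \tag{17}$$
In addition, $\ell$ is bounded above on $\Omega$.

For $s=1-d+i\omega$ with $0\le d\le3/2$,
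$$\ell(s)=\kappa d-\sum_{k=1}^{n_0}\operatorname{artanh}\frac{2(2k-1)d}{(2k-1)^2+d^2+\omega^2}.$$
For small $d$, this is at least $(\kappa-\kappa_0)d-O(d^3)$, uniformly in $\omega$. Fix $d_0\in(0,1/4)$ such that $\ell\ge(\kappa-\kappa_0)d/2$ for $0\le d\le2d_0$. Then $\ell$ vanishes on the line $\operatorname{Re}s=1$ and is nonnegative near it. The sub-mean-value inequality thus holds on this line, and $\ell$ is subharmonic on $\Omega$.

*Step 2: a cutoff.* As $|\omega|\to\infty$, we have $\ell\to\kappa d$ uniformly in $d$. Hence there are $Y\ge1$ and $\epsilon>0$ such that $\ell\ge\epsilon$ on
$$\{d_0\le d\le2d_0\}\cup\{d_0\le d\le3/2,\ |\omega|\ge Y\}.$$
Take a smooth $\chi:\mathbb C\to[0,1]$ that equals one on $\{d\ge2d_0,\ |\omega|\le Y\}$ and vanishes when $d\le d_0$ or $|\omega|\ge Y+1$. Within $\Omega$, the function $\bar\partial\chi$ has bounded support, on which $\ell\ge\epsilon$.

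*Step 3: holomorphic correction.* Apply (16) with $q=\bar\partial\chi$ and the subharmonic weight $\varphi=2r\ell-2(j+2)\log|s+1|$. Since $|s+1|$ is comparable to $1+|s|$ on $\Omega$, we obtain $\psi$ such that $\chi-\psi$ is holomorphic and
$$\int_\Omega|s^j\psi|^2e^{-2r\ell}\le ce^{-2\epsilon r}. \tag{18}$$
Set
$$\Psi_r:=s^j(\chi-\psi),\qquad\Phi_r:=s^{j-r}(1-\chi+\psi).$$
The identity in (12) holds by construction.

Where $\chi\ne1$, we have $|s|\ge1/2$, so $|s^{j-r}(1-\chi)|\le2^r\le\rho^r$. By (17) and (18), $\|s^{j-r}\psi\|_{\mathcal L_2(\Omega)}\le c\rho^r$. Thus $\Phi_r$ is locally square integrable, and its singularity at $0$ is removable. The mean-value property on discs of radius $\mu_0$ gives $|\Phi_r|\le c\rho^r$ on $\operatorname{Re}s>-\mu_0$.

Next, $s^j\chi$ is bounded on $\Omega$, and $s^j\psi\in\mathcal L_2(\Omega)$ because $\ell$ is bounded above. The same mean-value argument shows that $\Psi_r$ is bounded on $\operatorname{Re}s>-\mu_0$.

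Finally, $\chi=\ell=0$ on $\operatorname{Re}s>1$. Using (18) on discs of radius $\sigma-1$, we get $|\Psi_r|\le ce^{-\epsilon r}$ on $\operatorname{Re}s\ge\sigma$. This proves (12) with $\theta=e^{-\epsilon}$. ∎
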